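# Distributed economic dispatch via predictive bids: The joint price of heterogeneous delays and differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how accurately $N$ generators can solve the economic dispatch problem by a given deadline when their links have heterogeneous time-delays and their incremental costs must remain differentially private. We consider a single period, strongly convex costs, known constant delays, messages of unrestricted length, and pure differential privacy against an eavesdropper on all links. Privacy budgets are at most one, noise scales do not exceed the capacity margin, and power balance and capacity limits must hold at all times. We show that the best worst-case error of any protocol is a noise floor plus the solution of a square-root recursion run along the delays. This holds up to a factor that depends only on $N$ and on the ratio of total capacity to capacity margin. The upper bound is attained by a scheme in which each generator predicts its own optimal output and concentrates its privacy budget there. For generators of comparable size and margin with a common noise scale, the time needed to come within a constant factor of the floor is $\Lambda[\log_2(\ln\rho/\ln N)+O(1)]$. Here $\Lambda$ is the maximum cycle mean of the shortest-path delays, and $\rho$ is the ratio of total capacity to the noise scale.

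**Keywords:** Economic dispatch; Heterogeneous time-delay; Differential privacy; Predictive scheme; Fundamental limits

## 1. Introduction

The economic dispatch (ED) problem is to share a power demand among generators at least cost, subject to their capacity limits. When the generators solve it by exchanging messages, two difficulties arise together. The messages arrive late, by amounts that differ from link to link, and they expose commercially sensitive cost curves.

Existing differentially private designs are of two kinds. The first perturbs the messages of a first-order iteration (Ding et al., 2021; Han et al., 2017; Huang et al., 2015; Huo et al., 2025), and its convergence guarantees are at best geometric. The second perturbs each cost function once and solves the perturbed problem (Nozari et al., 2018). Chen et al. (2021) brought heterogeneous delays into private ED by combining a state predictor with noisy gradient descent. They stressed that prediction, optimization and privacy are coupled. Wang et al. (2026) study delays in private consensus. These works analyze particular algorithms, and the accompanying impossibility results (Nozari et al., 2017, 2018) concern exact convergence rather than time.

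In learning theory, privacy is known to force interaction for some problems (Dagan & Feldman, 2020; Joseph et al., 2020), and Gao et al. (2024) ask for round lower bounds in private federated optimization. These works count rounds, and have neither heterogeneous delays nor a balance constraint.

It therefore remains to determine how much accuracy is lost to delays and privacy together, whatever predictor and whatever noise are used. Without privacy, one traversal of the network suffices, since every generator can broadcast its cost. With privacy, a generator can describe its cost accurately only on a short range of outputs, and it must wait for the others to learn which range matters.

In this paper, we quantify this effect for single-period ED with strongly convex costs, known constant delays and pure differential privacy (Assumptions 1–3). The contributions are as follows.

- We design a predictive bidding scheme for arbitrary delays and individual privacy levels. Its error is governed by an explicit recursion. It keeps all constraints satisfied and needs no upper bound on the curvature of the costs (Theorem 1).
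- We prove that the same recursion bounds from below the error of every feasible private protocol, with no restriction on computation or message length (Theorem 2). The two bounds differ by a factor that depends only on $N$ and on the ratio of total capacity to capacity margin.
- For a common noise scale, we reduce this factor to $O(\log N)$ in the worst case over capacity limits of given total width (Theorem 3). For generators of comparable size and margin, we determine the time needed to reach the noise floor up to a bounded number of traversals (Corollary 1). It is doubly logarithmic in the ratio of capacity to noise.

Several tools are borrowed. Shrinking the search region between private releases is the localization idea of Feldman et al. (2020). The lower bound adapts pointer chasing (Nisan & Wigderson, 1993); Assadi et al. (2019) used a nested curve-intersection problem in a similar way for messages of bounded length. The estimator in Section 6 is a multilevel Monte Carlo estimator (Giles, 2008).

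Section 2 collects preliminaries and Section 3 states the problem. Section 4 presents the predictive bidding scheme, Section 5 proves the lower bound, and Section 6 treats large networks. Section 7 concludes.

## 2. Mathematical preliminaries

We write $\|\cdot\|_2$ for the Euclidean norm, $|b|$ for the length of an interval $b$, $\mathbf 1\{\cdot\}$ for an indicator, and $(x)_+=\max\{x,0\}$. For a random variable $X$, let $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. The symbol $\mathrm{Lap}(\beta)$ denotes a fresh Laplace variable with density $e^{-|x|/\beta}/(2\beta)$. Mutual information, in nats, is $I(\cdot\,;\cdot)$. The symbols $\kappa_1,\kappa_2,\dots$ and $O(\cdot)$ involve absolute constants only.

The generators are the nodes of a directed graph $\mathcal G$ on $\{1,\dots,N\}$, with $N\ge2$. Time is discrete. A message sent on link $(i,j)$ at time $t$ arrives at time $t+\tau_{ij}$, where $\tau_{ij}\ge1$ is an integer. A processing delay $\tau_i$ at generator $i$ is modeled by $\tau_{ij}=\tau_i+1$.

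**Assumption 1.** The graph is strongly connected, the delays are constant and known, and the generators share a clock.

Let $d_{ij}$ be the least total delay of a path from $i$ to $j$. A *chain* of $n$ steps is a sequence $i_0,\dots,i_n$ of generators in which consecutive entries differ. Its delay is $\sum_{l=1}^n d_{i_{l-1}i_l}$. Let $T_n$ be the largest delay of a chain of $n$ steps, with $T_0=0$. Thus $T_n$ is the time taken by $n$ successive traversals of the network.

The *maximum cycle mean* $\Lambda$ is the largest delay per step of a chain with $i_n=i_0$. It satisfies

$$n\Lambda\le T_n\le(n+1)\Lambda. \tag{1}$$

The first inequality follows by averaging over the starting points of an optimal closed chain. The second follows by closing a chain with at most one more step.

We use two standard facts about protocols whose parties hold independent inputs, random seeds included.

**Lemma 1.**

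*(a) (Laplace mechanism and composition; Dwork & Roth, 2014.) Suppose that a party uses its data only to publish finitely many numbers $f_a+\mathrm{Lap}(\beta_a)$. Suppose that, with earlier publications fixed, an adjacent change of the data changes $f_a$ by at most $\Delta_a$. If the privacy losses $\Delta_a/\beta_a$ sum to at most $\epsilon$ on every run, then the probability of any set of transcripts changes by at most a factor $e^\epsilon$.*

*(b) (Product structure; see McGregor et al., 2010.) If each of finitely many messages is a function of one party's input and the earlier messages, then the inputs are conditionally independent given the messages.*

## 3. Problem formulation

The ED problem is

$$\min_P\ \sum_{i=1}^NC_i(P_i)\quad\text{s.t.}\quad\sum_{i=1}^NP_i=P_d,\qquad P_{i,\min}\le P_i\le P_{i,\max}. \tag{2}$$

The demand, the boxes and a feasible initial dispatch $P(0)$ are public. The cost $C_i$ is known only to generator $i$.

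**Assumption 2.** Each $C_i$ is convex and finite on the interior of its box, and is extended to the endpoints by its limits. Its right derivative $g_i$, the incremental cost, satisfies $g_i(y)-g_i(x)\ge\mu(y-x)$ for $y>x$, where $\mu>0$ is known.

This covers quadratic costs, logarithmic barriers added to them, and costs with kinks.

In a *protocol* with deadline $K$, the messages and the output $P_i(t)$ of generator $i$ at time $t\le K$ are arbitrary measurable functions of its cost, its private random seed and the messages received up to time $t$. The seeds are independent. The *transcript* consists of all messages. The protocol is *feasible* if $P(t)$ almost surely satisfies the constraints of (2) at every time.

**Definition 1** (*Differential privacy*; cf. Huo et al., 2025). Two cost profiles are $i$-adjacent if they differ only at generator $i$ and $\sup_x|g_i(x)-g_i'(x)|\le\sigma_i$, where $g_i'$ is the alternative incremental cost. A protocol is *private* if, for each $i$ and all $i$-adjacent profiles, the probabilities of any set of transcripts are within a factor $e^{\epsilon_i}$.

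**Definition 2** (*Optimal accuracy*). Let $P^*$ solve (2). Then $r^*(K)$ is the infimum of all $r$ for which some feasible private protocol satisfies $\mathbb P\{\|P(K)-P^*\|_2\le r\}\ge0.9$ for all costs obeying Assumption 2.

Define the *noise scales* and the total capacity range by

$$s_i=\frac{\sigma_i}{\mu\epsilon_i},\qquad s=[s_1,\dots,s_N]^T,\qquad\bar s=\max_is_i,\qquad R=\sum_{i=1}^N(P_{i,\max}-P_{i,\min}).$$

**Assumption 3.** For all $i$, $\sigma_i>0$ and $0<\epsilon_i\le1$. There is a margin $R_0\ge\bar s$ such that the box of each generator $i$ contains $P_i(0)\pm R_0/2$.

**Remark 1.** Chen et al. (2021) protect the initial outputs rather than the costs, and their Theorem 2 asserts both privacy and exact convergence. These two assertions cannot hold together. Under exact convergence, their messages tend in probability to the optimal price, which is strictly increasing in $\sum_iP_i(0)$. Initial states with different sums therefore give mutually singular transcripts. This is the obstruction found by Nozari et al. (2017), and it is why we seek the smallest attainable error.

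Dividing the costs and the $\sigma_i$ by $\mu$, we take $\mu=1$ from now on. The *supply curves* are

$$S_i(\lambda)=P_{i,\min}+|\{x:g_i(x)\le\lambda\}|,\qquad S=\sum_iS_i.$$

Each $S_i$ is nondecreasing and 1-Lipschitz, and $S_i(\lambda)$ minimizes $C_i(x)-\lambda x$. Fix a price $\lambda^*$ with $S(\lambda^*)=P_d$. Then $P_i^*=S_i(\lambda^*)$, and Assumption 2 gives

$$\operatorname{sign}(x-P_i^*)\,(g_i(x)-\lambda^*)\ge|x-P_i^*|. \tag{3}$$

The supply curve $S_i'$ of an adjacent cost satisfies

$$S_i(\lambda-\sigma_i)\le S_i'(\lambda)\le S_i(\lambda+\sigma_i),\qquad\text{and hence}\qquad|S_i'-S_i|\le\sigma_i. \tag{4}$$

Our results are expressed through the recursion

$$\varphi_j(t)=\begin{cases}R,&t<0,\\ \sqrt{s_j\max_{i\ne j}\varphi_i(t-d_{ij})},&t\ge0,\end{cases}\qquad\Phi(K;R)=\max_{i,j:\,i\ne j}\varphi_i(K-d_{ij}). \tag{5}$$

To interpret it, suppose that generator $j$ knows its optimal output to within $r$. Describing its cost on that range at resolution $w$ takes about $r/w$ numbers, each with noise of size $w$. The privacy loss is about $r\sigma_j/w^2$, so the affordable resolution is about $\sqrt{s_jr}$.

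Unrolling (5) gives

$$\Phi(K;R)=\max\ R^{2^{-k}}\prod_{l=1}^ks_{i_l}^{\,2^{l-k-1}}. \tag{6}$$

The maximum is over all $k\ge0$ and all chains $i_0,\dots,i_{k+1}$ whose delay exceeds $K$ while the delay of $i_1,\dots,i_{k+1}$ does not.

## 4. The predictive bidding scheme

In this section, generators publish block bids that are fine near a predicted output and coarse elsewhere. All publications are relayed along shortest paths.

Given a center $\hat P$, a radius $r>0$ and a scale $\nu>0$, let

$$m=\left\lceil\sqrt{r/(7\nu)}\right\rceil,\qquad w=7m\nu,\qquad\text{so that}\qquad r/m\le w\le\sqrt{7r\nu}+7\nu. \tag{7}$$

Generator $i$ forms $\mathrm{Bid}(\hat P,r,\nu)$ as follows. On each side of $\hat P$, it lays out $m$ blocks of length $w$, then $m$ blocks of length $2w$, then $m$ blocks of length $4w$, and so on. It intersects them with its box and discards those of zero length. In a block $b$ of nominal length $2^aw$, it draws a uniform point $x_b$ and publishes it together with the price

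$$y_b=g_i(x_b)+\xi_b,\qquad\xi_b\sim\mathrm{Lap}(2^{a/2}w).$$

The privacy loss of the bid is at most

$$\frac{2m\sigma_i}{w}\sum_{a\ge0}2^{-a/2}\le\frac{\sigma_i}{\nu}. \tag{8}$$

The bid defines a public supply curve $\tilde S_i(\lambda)=P_{i,\min}+\sum_b|b|\mathbf 1\{y_b\le\lambda\}$.

Given one bid from each generator, the *merit-order dispatch* starts from the minimum outputs and accepts blocks in order of increasing price until the demand is met. Ties are broken by index, and the last block may be accepted in part. Each generator produces its minimum output plus its accepted length. This dispatch always satisfies the constraints of (2).

**Lemma 2.** *Let the bids be drawn independently with fixed parameters, and put $v_i=w_i+|\hat P_i-P_i^*|/m_i$. Then*

$$\|\tilde S_i(\lambda^*)-P_i^*\|_{L^2}\le84v_i,$$

*and the merit-order dispatch $P$ satisfies $\mathbb E\|P-P^*\|_2^2\le84^2\sum_iv_i^2$.*

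**Proof.** Consider generator $i$, and let $e_b=|x_b-P_i^*|$. A block of nominal length $2^aw_i$ lies at distance at least $(2^a-1)m_iw_i$ from $\hat P_i$. Hence a block containing $x$ has nominal length at most $v_i+|x-P_i^*|$. In particular, the scale of $\xi_b$ is at most $\sqrt{v_i(v_i+e_b)}$.

Let $W_i=\sum_b|b|(2|\xi_b|-e_b)_+$. For $\xi\sim\mathrm{Lap}(\beta)$ and $x\ge 0$, we have $\mathbb E(2|\xi|-x)_+=2\beta\exp(-x/(2\beta))$, which increases with $\beta$. Substituting $y=\sqrt{1+u}-1$ gives

$$\mathbb EW_i\le4v_i^2\int_0^\infty\sqrt{1+u}\,\exp\Big(-\frac{u}{2\sqrt{1+u}}\Big)du\le8v_i^2\int_0^\infty(1+y)^2e^{-y/2}dy=208v_i^2. \tag{9}$$

Set $\theta_b^\circ=\mathbf 1\{x_b<P_i^*\}$ and $P_i^\circ=P_{i,\min}+\sum_b|b|\theta_b^\circ$. Only the block containing $P_i^*$ contributes randomness. Thus the variables $P_i^\circ-P_i^*$ are independent, have mean zero, and are bounded by $v_i$ in absolute value.

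For arbitrary acceptance fractions $\theta_b\in[0,1]$, define

$$z_b=|b|\,|\theta_b-\theta_b^\circ|,\qquad Z_i=\sum_bz_b,\qquad D_i=\sum_b|b|(y_b-\lambda^*)(\theta_b-\theta_b^\circ).$$

By (3), $D_i\ge\sum_bz_b(e_b-|\xi_b|)$. Since $z_b\le|b|$, it follows that $\sum_bz_be_b\le W_i+2D_i$.

The blocks with $e_b\le u$ have total length at most $4u+2v_i$. If $Z_i\ge8v_i$, the choice $u=Z_i/16$ therefore yields $\sum_bz_be_b\ge Z_i^2/32$. In all cases,

$$Z_i^2\le64v_i^2+32W_i+64D_i,\qquad\mathbb E(64v_i^2+32W_i)\le82^2v_i^2. \tag{10}$$

For $\theta_b=\mathbf 1\{y_b\le\lambda^*\}$, we have $D_i\le0$ and $|\tilde S_i(\lambda^*)-P_i^*|\le Z_i+v_i$. This proves the first claim.

For the second, let $\theta$ describe the merit-order dispatch $P'$ for the demand $\sum_iP_i^\circ$. It accepts the same total length as $\theta^\circ$ at no greater bid cost, so $\sum_iD_i\le0$. By (10), $\mathbb E\|P'-P^\circ\|_2^2\le82^2\sum_iv_i^2$. Every merit-order output is nondecreasing in the demand, so

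$$\|P-P'\|_2\le\Big|\sum_i(P_i^\circ-P_i^*)\Big|.$$

Both this quantity and $\|P^\circ-P^*\|_2$ have mean square at most $\sum_iv_i^2$. The triangle inequality completes the proof. □

We now design the predictor. Generator $j$ clears its true supply curve against delayed bids of the others:

$$\hat\lambda=\inf\Big\{\lambda:S_j(\lambda)+\sum_{i\ne j}\tilde S_i(\lambda)\ge P_d\Big\},\qquad\hat P=S_j(\hat\lambda)+\mathrm{Lap}(\nu). \tag{11}$$

The bidding times are computed backwards from a deadline $K\ge T_1$:

$$\mathcal T_{i,1}=\{K-\max_jd_{ij}\},\qquad\mathcal T_{i,n+1}=\{t-d_{ij}\ge0:\ j\ne i,\ t\in\mathcal T_{j,n}\}.$$

The set $\mathcal T_{i,n}$ has at most $N^{n-1}$ elements and is empty for $n>K$.

**Algorithm 1** (Predictive bidding). For each $n\ge1$ and $t\in\mathcal T_{j,n}$, generator $j$ performs steps 1–3 at time $t$, with $\nu=3\cdot2^nN^{n-1}s_j$.

1. If $t<d_{ij}$ for some $i\ne j$, set $\hat P=P_j(0)$ and $r=R$.
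2. Otherwise, compute $\hat P$ by (11) from the bids labeled $(i,n+1,t-d_{ij})$, $i\ne j$, and set $r=2\nu+168\sum_{i\ne j}w_{i,n+1,t-d_{ij}}$.
3. Publish $\hat P$ and $\mathrm{Bid}(\hat P,r,\nu)$ with the label $(j,n,t)$. Denote its parameter $w$, which is deterministic, by $w_{j,n,t}$.

The generators hold $P(0)$ before time $K$. At time $K$, they switch to the merit-order dispatch of the bids with $n=1$.

**Theorem 1.** *If Assumptions 1–3 hold and $K\ge T_1$, then Algorithm 1 is feasible and private, and*

$$\big(\mathbb E\|P(K)-P^*\|_2^2\big)^{1/2}\le\kappa_1N^{5/2}\big(\bar s+\Phi(K;R)\big).$$

*In particular, $r^*(K)$ is at most $\sqrt{10}$ times the right-hand side.*

**Proof.** All bids with $n=1$ reach all generators by time $K$, so the algorithm is feasible.

We next show privacy. By (4), an adjacent change of $C_j$ moves $\hat\lambda$ by at most $\sigma_j$, and hence moves $S_j(\hat\lambda)$ by at most $2\sigma_j$. Together with (8), the label $(j,n,t)$ has loss at most $3\sigma_j/\nu=\epsilon_j2^{-n}N^{1-n}$. These losses sum to at most $\epsilon_j$, and Lemma 1(a) applies.

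Finally, we bound the error. The predictor satisfies

$$|S_j(\hat\lambda)-P_j^*|\le\sum_{i\ne j}|\tilde S_i(\lambda^*)-P_i^*|. \tag{12}$$

Indeed, if $\hat\lambda>\lambda^*$, then $S_j(\lambda)+\sum_{i\ne j}\tilde S_i(\lambda^*)<P_d$ for all $\lambda\in(\lambda^*,\hat\lambda)$, and we let $\lambda\uparrow\hat\lambda$. If $\hat\lambda\le\lambda^*$, right-continuity and monotonicity give $S_j(\hat\lambda)+\sum_{i\ne j}\tilde S_i(\lambda^*)\ge P_d$.

We claim that every bid has $\|\hat P-P_j^*\|_{L^2}\le r$. Whenever this holds, (7) gives $\|v_j\|_{L^2}\le2w$, and Lemma 2 gives $\|\tilde S_j(\lambda^*)-P_j^*\|_{L^2}\le168w$. The claim is clear in step 1. In step 2, it follows from (12) by downward induction on $n$.

A second downward induction shows that

$$w_{j,n,t}\le85^2\,2^nN^{n+1}(\varphi_j(t)+\bar s). \tag{13}$$

In step 1, $\varphi_j(t)\ge\sqrt{s_jR}$, and (13) follows from (7). In step 2, (7) and the induction hypothesis give

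$$w_{j,n,t}\le\sqrt{7\cdot168N\nu\max_{i\ne j}w_{i,n+1,t-d_{ij}}}+11\nu\le(84\cdot85+33)\,2^nN^{n+1}(\varphi_j(t)+\bar s),$$

which implies (13).

The bids with $n=1$ are conditionally independent given their centers. By (13), they have $w\le2\cdot85^2N^2(\Phi(K;R)+\bar s)$. Lemma 2 gives the mean-square bound, and Markov's inequality gives the bound on $r^*(K)$. □

The outputs of Algorithm 1 are functions of the transcript, so an adversary who also meters the generators learns nothing more.

## 5. Fundamental limits

In this section, we show that no other predictor or noise distribution can improve on the recursion (5).

**Theorem 2.** *If Assumptions 1–3 hold, then for every $K\ge0$,*

$$r^*(K)\ge2^{-28}\big(\|s\|_2+\Phi(K;R_0)\big). \tag{14}$$

*Moreover, for every $K$ and every $R\ge2N\bar s$, there are boxes of total width $R$ and a demand for which (14) holds with $R$ in place of $R_0$.*

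**Proof.** Measure the outputs from $P(0)$, so that $P_d=0$, and fix a feasible private protocol. We draw the costs from finite families; an accuracy guarantee for all costs also holds on average over them.

Suppose that $g_i$ changes by at most $a$ in the supremum norm. Interpolating linearly between the two costs shows that transcript probabilities change by at most the factor

$$\exp(\epsilon_i\lceil a/\sigma_i\rceil). \tag{15}$$

*Step 1: the noise floor.* Let $g_i(x)=x-\vartheta_i$, where the $\vartheta_i$ are independent and uniform on $\{0,s_i/2\}$. Then $P_i^*=\vartheta_i-N^{-1}\sum_j\vartheta_j$, which lies in the box.

By Lemma 1(b), the outputs $P_i(K)$ are independent given the transcript. Their sum is constant, so their conditional variances vanish. Thus $P(K)$ is a function of the transcript.

The factor (15) for $a=s_i/2$ is at most $e$. Given the transcript and all other $\vartheta_j$, each value of $\vartheta_i$ therefore has probability at least $1/(1+e)>1/4$.

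Order the generators so that $s_1\ge\dots\ge s_N$, and let $\mathcal O$ be the set of odd $i<N$. For $i\in\mathcal O$, the event

$$E_i=\{|P_i(K)-P_{i+1}(K)-\vartheta_i+\vartheta_{i+1}|\ge s_i/4\}$$

has probability at least $1/4$. Put $B=\sum_{i\in\mathcal O}s_i^2\mathbf 1\{E_i\}$ and $\bar B=\sum_{i\in\mathcal O}s_i^2\ge\|s\|_2^2/3$. Since $B\le\bar B$ and $\mathbb EB\ge\bar B/4$, we have $\mathbb P\{B\ge\bar B/8\}\ge1/7$. Also $\|P(K)-P^*\|_2^2\ge B/32$. Hence

$$r^*(K)\ge\|s\|_2/28. \tag{16}$$

This proves (14) if $\Phi(K;R_0)<2^{17}\bar s$. Assume the contrary from now on.

*Step 2: the scales.* Take a maximizing chain $i_0,\dots,i_{k+1}$ in (6) for $\Phi(K;R_0)$. Let $t_{k+1}=K$ and $t_l=t_{l+1}-d_{i_li_{l+1}}$, so that $t_0<0$. Let $a_0=R_0$ and $a_l=\sqrt{s_{i_l}a_{l-1}}$. Then $a_k=\Phi(K;R_0)$ and $a_l\ge2^{17\cdot2^{k-l}}\bar s$.

For $0\le l\le k$, let $w_l$ be the largest integer power of two not exceeding $2^{-3(k-l)-16}a_l$. Then $w_l\ge\bar s$. Put

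$$w_{k+1}=w_k/128,\qquad M_l=2^{l-k-6}w_{l-1}/w_l\quad(1\le l\le k+1).$$

For $1\le l\le k$, we have $w_{l-1}\ge2^{-3(k-l)-20}a_l^2/s_{i_l}\ge2^{3(k-l)+12}w_l^2/s_{i_l}$. Thus

$$M_l\ge4^{k-l+3}w_l/s_{i_l}\quad(1\le l\le k),\qquad M_{k+1}=4. \tag{17}$$

In particular, each $M_l$ is an integer, and $w_{l-1}$ is a multiple of $w_l$.

*Step 3: the costs.* Let $J=[-w_0/2,w_0/2]$ be a range of prices. For $0\le l\le k$, the *cells* of level $l$ are the intervals of length $w_l$ that lie in $J$ and have centers $c\in w_l\mathbb Z$. Generator $i_l$ holds a table $U_l$ with one entry $U_l(c)$ per cell. All entries of all tables are independent, and $U_l(c)$ is uniform on $\{0,w_{l+1},\dots,(M_{l+1}-1)w_{l+1}\}$.

Let $\gamma_l=2^{l-k-3}$ for $0\le l\le k+1$, and $\gamma=\sum_l\gamma_l\le1/2$. Note that $U_l(c)\le\gamma_lw_l/4$. Let $\chi$ be the 4-Lipschitz trapezoid equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. Define

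$$\psi_l(\lambda)=\gamma_l\lambda-\gamma\sum_cU_l(c)\chi\Big(\frac{\lambda-c}{w_l}\Big)\quad(l\le k),\qquad\psi_{k+1}(\lambda)=\lambda/4.$$

The slopes of $\psi_l$ lie in $[\gamma_l/2,3\gamma_l/2]$.

On $J$, set $S_j=\sum_{l:\,i_l=j}\psi_l$. Outside $J$, continue $S_j$ with slope one until it reaches the limits of the box. Each $S_j$ is nondecreasing and 1-Lipschitz, so it is the supply curve of a cost satisfying Assumption 2. A generator outside the chain has a kink at zero.

The optimal price is found by following the tables. Let $c_0=0$ and $c_{l+1}=c_l+U_l(c_l)$. Then $c_l\in w_l\mathbb Z$, and $0\le c_{l'}-c_l\le w_l/8$ for $l'>l$. Hence each $c_l$ with $l\le k$ is the center of a cell, and $\chi((c_{k+1}-c_l)/w_l)=1$. It follows that

$$S(c_{k+1})=\gamma c_{k+1}-\gamma\sum_{l=0}^kU_l(c_l)=0,$$

so $\lambda^*=c_{k+1}$.

Changing the whole table $U_l$ alters the strictly increasing curve $S_{i_l}$ on $J$ only in the interiors of the cells of level $l$. Its inverse $g_{i_l}$ therefore changes by at most $w_l$. Since $w_l\ge s_{i_l}\ge\sigma_{i_l}$, (15) gives

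$$I(U_l;\text{transcript}\mid\text{all other tables})\le2w_l/s_{i_l}. \tag{18}$$

*Step 4: the relevant entry stays hidden.* Let $X_j$ consist of the seed and the tables of generator $j$. For $0\le l\le k$, let $V_l$ consist of

- the inputs $X_j$ for all $j\ne i_l$;
- the tables $U_0,\dots,U_{l-1}$;
- the messages sent by $i_l$ up to time $t_l$.

By induction on time, $V_l$ determines everything received by any $j\ne i_l$ up to time $t_l+d_{i_lj}$. In particular,

$$V_l\text{ determines }X_{i_{l+1}}\text{ and all that }i_{l+1}\text{ receives, sends and outputs up to time }t_{l+1}. \tag{19}$$

Let $\delta_l$ be the expected total variation distance between the conditional law of $U_l(c_l)$ given $V_l$ and the uniform law. Since $t_0<0$, we have $\delta_0=0$.

Fix $1\le l\le k$. Let $O_l$ consist of the messages sent and received by $i_l$ up to time $t_l$, together with its own tables of level below $l$. Apply Lemma 1(b) to two parties, namely $i_l$ and the rest of the network, treating those tables as further messages. It shows that $X_{i_l}$ is independent of the other inputs given $O_l$.

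Now $V_l$ carries the same information as $O_l$ together with the other inputs. Hence $U_l$ has the same conditional law given $V_l$ as given $O_l$. Let $\eta(c,O_l)\in[0,1]$ be the total variation distance between the conditional law of $U_l(c)$ given $O_l$ and the uniform law. Since $V_l$ determines $c_l$,

$$\delta_l=\mathbb E\,\eta(c_l,O_l).$$

By (19), $V_{l-1}$ determines $O_l$, and it also determines $c_{l-1}$. Replacing $U_{l-1}(c_{l-1})$ by an independent uniform variable changes the last expectation by at most $\delta_{l-1}$. Therefore

$$\delta_l\le\delta_{l-1}+\frac1{M_l}\mathbb E\sum_{a=0}^{M_l-1}\eta(c_{l-1}+aw_l,O_l)\le\delta_{l-1}+\Big(\frac1{M_l}\sum_c\mathbb E\,\eta(c,O_l)^2\Big)^{1/2}.$$

Pinsker's inequality, the independence of the entries, and (18) give

$$\sum_c\mathbb E\,\eta(c,O_l)^2\le\frac12\sum_cI(U_l(c);O_l)\le\frac12I(U_l;O_l)\le\frac{w_l}{s_{i_l}}.$$

By (17), $\delta_l\le\delta_{l-1}+2^{l-k-3}$. Summing over $l$ yields $\delta_k\le1/4$.

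*Step 5: conclusion.* Let $j=i_{k+1}$. By (19), $V_k$ determines $P_j(K)$ and $S_j$, and it also determines $c_k$. The slope of $S_j$ on $J$ is at least $1/4$. Hence the four possible values of $P_j^*=S_j(c_k+U_k(c_k))$ are at least $w_k/512$ apart, and

$$\mathbb P\{|P_j(K)-P_j^*|<w_k/1024\}\le1/4+\delta_k\le1/2.$$

Thus $r^*(K)\ge w_k/1024\ge2^{-27}\Phi(K;R_0)$. Together with (16), this proves (14).

For the last assertion, run the argument with $R$ in place of $R_0$. It requires only that box $j$ contain $[-\bar s/2,\bar s/2]$ and $S_j(J)$. The intervals $S_j(J)$ do not depend on the tables and have total length $\gamma w_0\le R/2$. Boxes of total width $R$ therefore suffice. □

For $K\ge T_1$, (6) gives $\Phi(K;R)\le\sqrt{R/R_0}\,\Phi(K;R_0)$. Theorems 1 and 2 thus determine $r^*(K)$ within a factor $O(N^{5/2}\sqrt{R/R_0})$, uniformly in the graph, the delays, the deadline and the privacy levels. For equal boxes centered at $P(0)$, this factor is $O(N^3)$.

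**Remark 2.** The recursion shows how delays and privacy are coupled. Consider a complete graph with $N\ge3$ in which the messages of generator 1 take time $\tau$ and all others take time one. Let $s_i=\bar s$ for $i\ge2$. In the limit $s_1\to0$, the long delay is paid once: after time $\tau$, $\ln(\Phi/\bar s)$ halves at every step. If $s_1=\bar s$, it is paid repeatedly: each halving takes $(\tau+1)/2$ steps on average.

**Remark 3.** The floor (16) holds already for quadratic costs. The term $\Phi$ uses piecewise quadratic costs, and we do not claim it when the costs are known to be quadratic. It is not caused by ill-conditioning: for $N=2$, the costs of Step 3 have curvature between $\mu$ and $16\mu$.

## 6. Large networks

In this section, all generators have the same noise scale $s_i=\bar s$, and we remove the polynomial factor in Theorem 1. Let

$$\rho=R/\bar s,\qquad k=k(K)=\max\{n:T_n\le K\},\qquad L=\lceil\log_4N\rceil.$$

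Then $L^2\le N$, and (6) becomes

$$\Phi(K;R)=\bar s\,\rho^{2^{-k}}. \tag{20}$$

The errors of block bids are biased and can add up over the generators. We therefore estimate the total supply with several levels of samples, so that most of the bias cancels.

The scheme runs in stages $n=k,k-1,\dots,1$. Each generator starts a stage once it has all publications of the preceding one. Stage $n$ starts from a public price bracket $[\lambda^-,\lambda^+]$ and a deterministic number $Q_n$. The bracket is *valid* if it contains $\lambda^*$ and $S(\lambda^+)-S(\lambda^-)\le Q_n$. Initially, the bracket is $[-\infty,\infty]$ and $Q_k=R$; values at infinite prices are limits. Set

$$\nu_n=2^n\bar s,\qquad p_n=\frac{2^{-n}}{10},\qquad H_n=\frac{32N\nu_n}{p_n},$$

$$\Delta_n=8L\sqrt{\nu_nQ_n}+H_n,\qquad\Theta_n=\frac{32\Delta_n}{p_n},\qquad Q_{n-1}=10\Theta_n. \tag{21}$$

**Algorithm 2** (Multilevel bidding). In stage $n$, generator $i$ proceeds as follows.

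1. Add $\mathrm{Lap}(4\nu_n)$ to each of $S_i(\lambda^-)$ and $S_i(\lambda^+)$. Project the results onto the box, sort them as $A_i\le B_i$, and publish them. Let $q_i=B_i-A_i$.
2. If $n=1$, publish $\mathrm{Bid}(A_i,q_i+\bar s,2\nu_1)$ and stop. Otherwise, let $m_i=\lceil q_i/\Delta_n\rceil$, $\beta_{i,0}=8m_i\nu_n$, and $\beta_{i,\ell}=8L2^\ell m_i\nu_n$ for $1\le\ell\le L$. If $q_i=0$, go to step 5.
3. For $\ell=0,\dots,L$, cut $[A_i,B_i]$ into $2^\ell m_i$ pieces of equal length $\omega_{i,\ell}$, and draw a uniform point $x$ in each. Publish $y_x=g_i(x)+\mathrm{Lap}(\beta_{i,\ell})$. For $\ell<L$, also publish $y_x'=g_i(x)+\mathrm{Lap}(\beta_{i,\ell+1})$. For $\ell=L$, set $y_x'=\infty$.
4. Draw a uniform point $x$ in each of $m_i$ consecutive intervals of length $\Delta_n$ starting at $A_i$. If $x<B_i$, publish the *candidate price* $g_i(x)+\mathrm{Lap}(\beta_{i,0})$.
5. When all publications have arrived, form
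$$\hat u(\lambda)=\sum_j\Big[A_j+\sum_{\ell}\sum_x\omega_{j,\ell}\big(\mathbf 1\{y_x\le\lambda\}-\mathbf 1\{y_x'\le\lambda\}\big)\Big]-P_d,$$
where $x$ ranges over the level-$\ell$ points of generator $j$. Among the candidates in the current bracket, take the smallest with $\hat u\ge\Theta_n$ as the new $\lambda^+$, and the largest with $\hat u\le-\Theta_n$ as the new $\lambda^-$. Keep an endpoint if there is no such candidate.

The generators hold $P(0)$ before time $K$ and then switch to the merit-order dispatch of the final bids.

**Theorem 3.** *If Assumptions 1–3 hold, $s_i=\bar s$ for all $i$, and $K\ge T_1$, then Algorithm 2 is feasible and private. With probability at least $0.9$,*

$$\|P(K)-P^*\|_2\le\kappa_2\,\bar s\big(\sqrt N+L\rho^{2^{-k(K)}}\big).$$

**Proof.** The $k$ stages are completed by time $T_k\le K$, so the algorithm is feasible.

We first show privacy, measuring losses in units of $\sigma_i/\nu_n=2^{-n}\epsilon_i$. Step 1 costs $1/2$ by (4), and the final bid costs $1/2$ by (8). For $n\ge2$, there are three costs of $1/8$: the candidates, the values $y_x$ of level zero, and the values $y_x$ of all higher levels together. The values $y_x'$ cost $1/16$. Each stage thus costs at most one unit, and the total is at most $\epsilon_i$.

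Next, we show that a stage $n\ge2$ turns a valid bracket into a valid bracket with probability at least $1-p_n$. We drop the index $n$. Let $h_i$ be the sum of the absolute values of the two noises in step 1. Projection and sorting do not increase the total endpoint error, so

$$|A_i-S_i(\lambda^-)|+|B_i-S_i(\lambda^+)|\le h_i,\qquad\mathbb Eh_i=8\nu,\qquad\mathbb Eh_i^2=96\nu^2. \tag{22}$$

Except with probability $p/4$, $\sum_ih_i\le H$. Condition on such an outcome of step 1. Then $\sum_iq_i\le Q+H$, and (21) together with $L^2\le N$ gives

$$32L^2\nu\sum_iq_i\le\Delta^2/2. \tag{23}$$

*Bias.* Let $F_i(\lambda)$ be the projection of $S_i(\lambda)$ onto $[A_i,B_i]$. It is 1-Lipschitz, and it is within $h_i$ of $S_i$ on the bracket. Let $\xi_{i,\ell}\sim\mathrm{Lap}(\beta_{i,\ell})$ be independent. The expectations of the levels telescope, so

$$u(\lambda):=\mathbb E\hat u(\lambda)=\sum_i\mathbb EF_i(\lambda-\xi_{i,0})-P_d.$$

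The function $u$ is continuous and nondecreasing. By (21) and (23), $\sum_i\beta_{i,0}\le8\nu(N+\sum_iq_i/\Delta)\le\Delta$. Hence

$$|u(\lambda)-(S(\lambda)-P_d)|\le2\Delta\quad\text{on the bracket.} \tag{24}$$

*Variance.* A sample of level $\ell<L$ contributes to $\hat u(\lambda)$ only if its two indicators differ. The variance of this level for generator $i$ is therefore at most

$$\omega_{i,\ell}\,\mathbb E|F_i(\lambda-\xi_{i,\ell})-F_i(\lambda-\xi_{i,\ell+1})|\le\omega_{i,\ell}(\beta_{i,\ell}+\beta_{i,\ell+1})\le24Lq_i\nu.$$

At level $L$, the function $\mathbf 1\{g_i(x)\le\lambda\}$ is constant on every piece except at most one. Comparing $\mathbf 1\{y_x\le\lambda\}$ with this constant bounds the variance from those pieces by $\omega_{i,L}\beta_{i,L}=8Lq_i\nu$. The exceptional piece contributes at most $\omega_{i,L}^2/4\le\Delta^2/(4N)$. By independence and (23),

$$\operatorname{Var}\hat u(\lambda)\le\Delta^2. \tag{25}$$

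*The new bracket.* The candidates are drawn independently of one another and of $\hat u$. The expected number of candidates in $(\lambda,\lambda']$ is $(u(\lambda')-u(\lambda))/\Delta$. By (25) and Chebyshev's inequality, the expected number of candidates violating

$$|\hat u-u|\le(\Theta+|u|)/2 \tag{26}$$

is at most $\int_{\mathbb R}4\Delta(\Theta+|z|)^{-2}dz=p/4$. Suppose that none violates (26). A candidate in the bracket with $\hat u\ge\Theta$ then has $u\ge\Theta/3>2\Delta$, so it exceeds $\lambda^*$ by (24). Thus the new upper endpoint is at least $\lambda^*$.

If $u(\lambda^+)\le4\Theta$, the new upper endpoint also has $u\le4\Theta$. Otherwise, the set $\{\lambda:3\Theta\le u(\lambda)\le4\Theta\}$ lies in the bracket, since $u(\lambda^*)\le2\Delta$. It contains a candidate except with probability $e^{-\Theta/\Delta}\le p/32$. By (26), such a candidate has $\hat u\ge\Theta$, so the new upper endpoint again has $u\le4\Theta$.

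By (24), $S-P_d\le5\Theta$ at the new upper endpoint. The lower endpoint is symmetric. The new bracket is therefore valid except with probability $p/4+p/4+p/16\le p$. Summing over the stages, the bracket of stage 1 is valid with probability at least $0.95$.

Finally, we bound the error. With $z_n=Q_n/\bar s$, (21) gives

$$z_k=\rho,\qquad z_{n-1}\le2^{20}8^n(L\sqrt{z_n}+N).$$

Downward induction, using $L\le\sqrt N$, yields

$$z_n\le2^{54}64^n\big(N+L^2\rho^{2^{n-k}}\big). \tag{27}$$

Condition on a valid bracket at stage 1. By (22), $|A_i-P_i^*|\le q_i+h_i$, so the final bids have $v_i\le2w_i+h_i$. By (7) and (22), $\mathbb E\sum_iv_i^2=O(\bar sQ_1+N\bar s^2)$. Lemma 2, (27) and Markov's inequality at level $0.05$ complete the proof. □

By (20) and the last assertion of Theorem 2, the bound of Theorem 3 is optimal within a factor $O(\log N)$ over boxes of total width $R\ge2N\bar s$. For generators of comparable size and margin, it also determines the settling time.

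**Corollary 1.** *Let Assumptions 1–3 hold, with $s_i=\bar s$ for all $i$ and $R\le N^2R_0$. Let $K^*$ be the first deadline for which $r^*(K^*)\le3\kappa_2\sqrt N\,\bar s$. Then*

$$\left|\frac{K^*}{\Lambda}-\log_2\frac{\ln\rho}{\ln N}\right|\le\kappa_3.$$

**Proof.** Let $n^*=\log_2(\ln\rho/\ln N)$, which is nonnegative because $\rho\ge N$. For $k=\lceil n^*\rceil+2$, we have $\rho^{2^{-k}}\le N^{1/4}$. Since $L\le2N^{1/4}$, Theorem 3 and (1) give $K^*\le T_k\le(n^*+4)\Lambda$.

Conversely, let $k=k(K^*)$. Theorem 2 gives $(R_0/\bar s)^{2^{-k}}=O(\sqrt N)$. Since $N\ge2$ and $\rho\le N^2R_0/\bar s$, it follows that $\ln\rho=O(2^k\ln N)$. Hence $k\ge n^*-O(1)$, and $K^*\ge T_k\ge k\Lambda$. □

**Remark 4.** On a complete graph with processing delays $\tau_i$, $\Lambda$ is one plus the mean of the two largest $\tau_i$. The two slowest generators thus set the pace. With a common noise scale, the case $K=T_1$ of Theorem 2 shows that dispatching from costs that are perturbed and published once leaves an error of order at least $\sqrt{R_0\bar s}$. In contrast, two traversals already reach a constant multiple of the floor whenever $\rho\le N^2/L^4$.

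## 7. Conclusion

This paper has studied the joint effect of known heterogeneous delays and pure differential privacy on single-period ED with strongly convex costs. The error of the best feasible protocol is a noise floor plus the solution of the recursion (5), up to a factor depending only on $N$ and $R/R_0$. For comparable generators with a common noise scale, the settling time is the maximum cycle mean of the delays times a double logarithm, up to a bounded number of traversals.

The constants are large and have not been optimized, and the length of the bids grows with the ratio of capacity to noise. The exact dependence on $N$ for unequal noise scales remains open, as do the cases of short messages, approximate differential privacy and unknown delays.
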